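# Does Repulsion Reduce Dispersion? Strauss Point Patterns in the Transport-Transform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levene-type tests for replicated point patterns are expected to detect interaction because repulsive patterns should lie closer to one another than Poisson patterns. We examine this for the transport-transform metric of order $p$ and Strauss processes of fixed intensity $\lambda$ on the unit torus, with range $R\le 1/4$ and interaction parameter $\gamma$. The answer depends on $b=\lambda(1-\gamma)v$, where $v$ is the volume of a ball of radius $R$. If $b$ is at most an explicit constant, $1/14$ in the plane, the mean $p$-th power distance between independent patterns is strictly increasing in $\gamma$ for every penalty. This holds although negative association and the directionally convex order fail in general. If $0<\gamma<1$ and $b$ is large, depending only on the dimension, $p$ and the ratio of penalty to range, Strauss patterns are more dispersed than Poisson patterns. Finally, for $p>1$, $\lambda\ge5$ and $\gamma$ close to $1$, there is a penalty at which the Levene test based on plain distances is inconsistent. Using $p$-th powers restores consistency there.

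## 1 Introduction

Once a metric between point patterns is chosen, groups of patterns can be compared by their dispersion. Müller, Schuhmacher and Mateu (2022), cited below as MSM22, do this with the transport-transform (TT) metric and a Levene-type statistic $L$ built from within-group distances. In their simulations $L$ distinguishes Strauss processes of equal intensity very well. They explain this informally: stronger repulsion makes patterns more regular and therefore less dispersed. We ask whether this explanation is true.

Variability of point processes is usually compared through the directionally convex order or negative association; see Błaszczyszyn and Yogeshwaran (2014) and Last and Szekli (2019). Gibbs processes fit badly into this theory. Müller and Stoyan (2002, p. 253) name hard core processes of equal intensity as a case where an order would be desirable, and the survey of Błaszczyszyn and Yogeshwaran (2015, Section 2.4) omits Gibbs processes for lack of comparison results. Indeed, both properties fail for Strauss processes with arbitrarily weak interaction (Remark 6).

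Other work gives bounds rather than orderings. Stucki and Schuhmacher (2014) bound generating functionals of Gibbs processes, and Schuhmacher and Stucki (2014) bound total variation distances. Lachièze-Rey and Yogeshwaran (2024) derive transport rates from variance bounds. These results do not determine which of two Strauss processes is cheaper to match.

We prove such an ordering under weak interaction. The main observation is that second differences of the TT-cost are mixtures of indicators of equivalence relations. Within an equivalence class, pairs of points that interact indirectly cannot greatly outnumber pairs that interact directly. This lets direct repulsion outweigh the positive correlations it creates at longer distances. We also show that the ordering can fail under strong interaction, or when a lower power of the metric is used. Table 1 gives an overview, in the notation of Section 2.

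| Regime | Power of the metric | Comparison with Poisson | Result |
|---|---|---|---|
| $b\le 1/(2\kappa+4)$, $\gamma<1$ | $p$ | less dispersed for every penalty, monotone in $\gamma$ | Corollary 5 |
| $b\ge b_1(d,p,C/R)$, $0<\gamma<1$ | $1\le q\le p$ | more dispersed | Theorem 7 |
| $\lambda\ge5$, $\gamma<1$ close to $1$ | $0<q<p$ | sign depends on the penalty | Theorem 8 |

*Table 1: Dispersion of Strauss processes on the torus at fixed intensity. In the plane $\kappa=5$.*

Section 2 fixes notation. Sections 3 and 4 treat weak and strong interaction, and Section 5 draws the consequences for the $L$-test. Section 6 discusses the scope of the results. Two auxiliary lemmas are proved in the appendix.

## 2 Point Patterns and Strauss Processes

Let $\mathbb T=[0,1)^d$ with addition modulo $1$ and periodic distance $\|x-y\|$. Spatial integrals are over $\mathbb T$. A point pattern $\xi$ is a finite multiset in $\mathbb T$, with $|\xi|$ points. The ground metric $\varrho$ may be either the periodic or the Euclidean distance.

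**Definition 1** (Müller, Schuhmacher and Mateu, 2020). The TT-metric with penalty $C>0$ and order $p\ge1$ is given by
$$
d_{\rm TT}(\xi,\eta)^p=\min_{\mathsf M}\Big\{C^p\big(|\xi|+|\eta|-2|\mathsf M|\big)+\sum_{(x,y)\in \mathsf M}\varrho(x,y)^p\Big\},
$$
where $\mathsf M$ runs through the partial matchings between $\xi$ and $\eta$.

All functions of patterns are assumed measurable and bounded by a polynomial in $|\xi|$. We write $D_xF(\xi)=F(\xi+x)-F(\xi)$ and $D_{xy}=D_xD_y$.

Fix $0<R\le1/4$ and set
$$
a(x)=\mathbf 1\{\|x\|\le R\},\qquad v=\int a(x)\,dx,\qquad n_x(\xi)=\sum_{y\in\xi}a(x-y).
$$
Convolution powers of $a$ are denoted by $a^{*j}$. Let $s(\xi)$ count the unordered pairs in $\xi$ at periodic distance at most $R$.

The Strauss process $X$ with activity $\beta>0$ and parameter $\gamma\in[0,1]$ has density proportional to $\beta^{|\xi|}\gamma^{s(\xi)}$ with respect to the unit rate Poisson process. Its conditional intensity $\ell_x=\beta\gamma^{n_x}$ satisfies the Georgii–Nguyen–Zessin equation
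$$
\mathbb E\sum_{x\in X}h(x,X-x)=\int \mathbb E\big[\ell_x(X)h(x,X)\big]\,dx. \tag{1}
$$
We usually omit the argument $X$.

Put $t=1-\gamma$. The intensity $\lambda=\mathbb E\ell_x$ is constant in $x$, and $\gamma^n\ge1-tn$ gives
$$
\lambda\ge\beta(1-b),\qquad\text{where } b=\lambda tv. \tag{2}
$$
The intensity is continuous in $(\beta,\gamma)$, its derivative in $\log\beta$ is $\operatorname{Var}|X|>0$, and it is unbounded in $\beta$ if $\gamma>0$. Together with (2), this shows that a prescribed $\lambda>0$ is attained by a unique $\beta$ whenever $\gamma>0$ or $b<1$. This $\beta$ is continuous in $\gamma$, and smooth for $0<\gamma<1$.

From now on $X_\gamma$ is the Strauss process with the prescribed intensity $\lambda$. Thus $X_1$ is Poisson and $X_0$ is a hard core process. With an independent copy $X_\gamma'$, define the dispersion
$$
m_q(\gamma)=\mathbb E\,d_{\rm TT}(X_\gamma,X'_\gamma)^q,\qquad q>0.
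$$
The statistic of MSM22 compares estimates of $m_1$, and their simulations use $p=2$.

Finally, let $\kappa$ be the largest number of points in the closed unit ball of $\mathbb R^d$ whose mutual distances all exceed $1$. We have $\kappa=2$ for $d=1$ and $\kappa=5$ for $d=2$.

## 3 Dispersion under Weak Interaction

### 3.1 Second Differences of the TT-Cost

**Definition 2.** A function $F$ is *tree-convex* if, at every pattern and for all $x,y,z\in\mathbb T$,
$$
D_{xy}F\ge0\qquad\text{and}\qquad D_{xy}F\ge\min\{D_{xz}F,\,D_{zy}F\}.
$$

These conditions on the Hessian come from discrete convex analysis; see Hirai and Murota (2004). They hold for $F(\xi)=\psi(\xi(A))$ with $A$ Borel and $\psi$ convex, because $D_{xy}F$ is then a nonnegative multiple of $\mathbf 1_A(x)\mathbf 1_A(y)$.

The next lemma is a form of the known substitutability property of the assignment problem (Shapley, 1962; Lehmann, Lehmann and Nisan, 2006). We include the short argument.

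**Lemma 3.** *For every pattern $\eta$, the function $F(\xi)=d_{\rm TT}(\xi,\eta)^p$ is tree-convex.*

*Proof.* Write $F(\xi)=C^p(|\xi|+|\eta|)-S(\xi)$, where $S(\xi)$ is the maximal weight of a matching for the edge weights $2C^p-\varrho^p$. The second condition in Definition 2 reads
$$
S(\xi+x+y)+S(\xi+z)\le\max\big\{S(\xi+x+z)+S(\xi+y),\ S(\xi+y+z)+S(\xi+x)\big\}. \tag{3}
$$
Regard all points as distinct vertices. Take optimal matchings $\mathsf M$ for $\xi+x+y$ and $\mathsf M'$ for $\xi+z$. Their union consists of alternating paths and cycles, and exchanging the two matchings on a component preserves their total weight.

A path from $x$ to $y$ would have even length, since the graph is bipartite. It would also have odd length, since it begins and ends in $\mathsf M$. Hence $x$ and $y$ lie in different components, and by symmetry we may assume that $z$ is not in the component of $x$.

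Exchange the matchings on the union of the components of $y$ and $z$. This produces matchings for $\xi+x+z$ and $\xi+y$, which proves (3). The same argument without $z$ gives $S(\xi+x+y)+S(\xi)\le S(\xi+x)+S(\xi+y)$, which is the first condition. ∎

### 3.2 Monotonicity in the Interaction Parameter

Set
$$
\Gamma=\Big\{\gamma\in[0,1]:\ \lambda(1-\gamma)v\le\frac1{2\kappa+4}\Big\},\qquad
I_\gamma(F)=\iint a(x-y)\,\mathbb E\big[\ell_x\ell_yD_{xy}F\big]\,dx\,dy,
$$
where the expectation refers to $X_\gamma$.

**Theorem 4.** *Let $F$ be tree-convex. If $0<\gamma<1$ and $b<1/4$, then*
$$
\Big|\frac{d}{d\gamma}\mathbb EF(X_\gamma)-\frac12I_\gamma(F)\Big|\le\frac{\kappa b}{1-4b}\,I_\gamma(F). \tag{4}
$$
*Consequently $\gamma\mapsto\mathbb EF(X_\gamma)$ is nondecreasing on $\Gamma$. It is strictly increasing if $I_\gamma(F)>0$ in the interior of $\Gamma$.*

**Corollary 5.** *Let $\gamma<\gamma'$ belong to $\Gamma$, and let $C>0$ and $p\ge1$ be arbitrary.*

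*(a) For every nonempty pattern $\eta$ we have $\mathbb E\,d_{\rm TT}(X_\gamma,\eta)^p<\mathbb E\,d_{\rm TT}(X_{\gamma'},\eta)^p$.*

*(b) We have $m_p(\gamma)<m_p(\gamma')$. The Fréchet variance $\inf_\eta\mathbb E\,d_{\rm TT}(X_\gamma,\eta)^p$ is nondecreasing on $\Gamma$.*

*(c) For every Borel set $A$, the count $X_\gamma(A)$ is smaller than $X_{\gamma'}(A)$ in convex order. In particular $\mathbb P(X_\gamma(A)=0)\le e^{-\lambda\operatorname{Leb}(A)}$.*

In the plane, $\lambda\pi R^2\le1/14$ gives $\Gamma=[0,1]$. The whole family from the hard core process to the Poisson process is then ordered, however large the expected number of points.

*Proof of Theorem 4.* Put $\delta=\beta tv$. By (2) we have $\delta\le b/(1-b)<1/3$. We use the birth-death generator
$$
\mathcal Ag(\xi)=\int\ell_x(\xi)D_xg(\xi)\,dx-\sum_{x\in\xi}D_xg(\xi-x). \tag{5}
$$
Equation (1) yields
$$
\mathbb E\,\mathcal Ag=0,\qquad -\mathbb E[F\,\mathcal Ag]=\int\mathbb E[\ell_x\,D_xF\,D_xg]\,dx. \tag{6}
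$$
For bounded functions $w$ on $\mathbb T$, write
$$
Gw=w+\sum_{j\ge1}(\beta t)^j\,a^{*j}*w .
$$
Steps 1 to 3 do not use tree-convexity.

*Step 1: the leading term.* Let $c=d\log\beta/dt$. Differentiating the density gives
$$
\frac d{dt}\mathbb EF=\operatorname{Cov}\big(F,\ c|X|-s(X)/\gamma\big).
$$
The function $g_0(\xi)=c|\xi|-s(\xi)/(2\gamma)$ has $D_xg_0=c-n_x/(2\gamma)$. Therefore
$$
c|\xi|-s(\xi)/\gamma=-\mathcal Ag_0(\xi)+W(\xi),
$$
where
$$
W=\beta\int h(n_x)\,dx,\qquad h(n)=c\gamma^n-\tfrac12n\gamma^{n-1}.
$$
Set $V_x=\int a(x-y)\ell_y\,dy$. Since $\ell_x(X)n_x(X)/\gamma=\sum_{y\in X}a(x-y)\ell_x(X-y)$, equation (1) gives
$$
\begin{aligned}
\mathbb E\big[\ell_xD_xF\;n_x/\gamma\big]
&=\int a(x-y)\,\mathbb E\big[\ell_x\ell_y\,D_xF(X+y)\big]\,dy\\
&=\int a(x-y)\,\mathbb E\big[\ell_x\ell_yD_{xy}F\big]\,dy+\mathbb E\big[\ell_xV_xD_xF\big].
\end{aligned}
$$
Applying (6) to $g_0$, we obtain
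$$
\frac d{dt}\mathbb EF=-\frac12I_\gamma(F)+\int\mathbb E\big[\ell_xD_xF\,(c-\tfrac12V_x)\big]\,dx+\operatorname{Cov}(F,W). \tag{7}
$$

*Step 2: rewriting the covariance.* The function $h$ is bounded, and its forward differences are
$$
\Delta h(n)=-(ct+\tfrac12)\gamma^n+\tfrac12tn\gamma^{n-1},\qquad
\Delta^2h(n)=t\big[(ct+1)\gamma^n-\tfrac12tn\gamma^{n-1}\big].
$$
Here $\gamma^n+tn\gamma^{n-1}\le1$, being a sum of two binomial probabilities. With $\theta=|c|t$ it follows that
$$
|D_xW|\le\beta v(\tfrac12+\theta),\qquad |D_{xy}W|\le\beta t(1+\theta)\,a^{*2}(x-y).
$$
For $\varepsilon>0$ let $g=(\varepsilon-\mathcal A)^{-1}W$. Lemma 11 in the appendix gives, uniformly in $\varepsilon$,
$$
|D_xg|\le\frac{\beta v(\frac12+\theta)}{1-\delta},\qquad
|D_{xy}g|\le\frac{\beta t}2\,\frac{1+\theta}{1-\delta}\,Ga^{*2}(x-y). \tag{8}
$$
Define $u_x=c-\frac12V_x+D_xg$. By the same lemma, (7) becomes
$$
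\frac d{dt}\mathbb EF=-\frac12I_\gamma(F)+\int\mathbb E[\ell_x\,D_xF\,u_x]\,dx+O(\varepsilon)\qquad(\varepsilon\to0). \tag{9}
$$

*Step 3: using the fixed intensity.* By translation invariance, $\bar u=\mathbb E[\ell_xu_x]/\lambda$ does not depend on $x$. Take $F(\xi)=|\xi|$ in (9). Both the left side and $I_\gamma(F)$ vanish, so $\bar u=O(\varepsilon)$.

This first gives a bound on $\theta$. Using $0\le V_x\le\beta v$ and (8), and letting $\varepsilon\to0$, we get
$$
\theta\le\frac\delta2+\frac{\delta(\frac12+\theta)}{1-\delta}\le\frac{\delta(1+\theta)}{1-\delta},
\qquad\text{hence}\qquad \frac{1+\theta}{1-\delta}\le\frac1{1-2\delta}.
$$
Since $|D_yV_x|\le\beta t\,a^{*2}(x-y)$, we conclude that
$$
|D_yu_x|\le\frac{\beta t}2\Big(a^{*2}+\frac{Ga^{*2}}{1-2\delta}\Big)(x-y). \tag{10}
$$

It also turns the remainder in (9) into a covariance. Let $\mathbb P^x$ have density $\ell_x/\lambda$ with respect to the law of $X$. Then
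$$
\mathbb E[\ell_x\,D_xF\,u_x]=\lambda\operatorname{Cov}^x(D_xF,u_x)+\bar u\,\mathbb E[\ell_xD_xF].
$$
The conditional intensity of $\mathbb P^x$ at $y$ is $\gamma^{a(x-y)}\ell_y\le\ell_y$. We may therefore apply Lemma 11(a) under $\mathbb P^x$, with the bound (10). Letting $\varepsilon\to0$ yields
$$
\Big|\frac d{dt}\mathbb EF+\frac12I_\gamma(F)\Big|\le\iint K(x-y)\,\mathbb E\big[\ell_x\ell_y\,|D_{xy}F|\big]\,dx\,dy, \tag{11}
$$
where
$$
K=\frac{\beta t}2\Big(Ga^{*2}+\frac{G^2a^{*2}}{1-2\delta}\Big).
$$

*Step 4: absorbing the remainder.* Let $F$ be tree-convex. For each pattern $\xi$, apply Lemma 10(b) to $H(x,y)=D_{xy}F(\xi)$ and $\mu(dx)=\ell_x(\xi)\,dx$. Taking expectations gives
$$
\iint a^{*j}(x-y)\,\mathbb E[\ell_x\ell_yD_{xy}F]\,dx\,dy\le\kappa v^{j-1}I_\gamma(F),\qquad j\ge2.
$$
Sum the series defining $K$ and use $(1-\delta)(1-2\delta)\ge1-3\delta$. The right side of (11) is then at most
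$$
\frac{\kappa\delta}2\Big(\frac1{1-\delta}+\frac1{(1-2\delta)(1-\delta)^2}\Big)I_\gamma(F)
\le\frac{\kappa\delta}{1-3\delta}I_\gamma(F)\le\frac{\kappa b}{1-4b}I_\gamma(F).
$$
As $d/d\gamma=-d/dt$, this proves (4). In the interior of $\Gamma$ we have $\kappa b/(1-4b)<1/2$. The monotonicity statements follow there, and extend to the endpoints by continuity. ∎

*Proof of Corollary 5.* For (a), it suffices by Lemma 3 to show that $I_\gamma(F)>0$ for $F=d_{\rm TT}(\cdot,\eta)^p$ and $0<\gamma<1$.

Let $z\in\eta$ have multiplicity $i$, and add copies of $z$ successively to the empty pattern. Each of the first $i$ copies increases $S$ by $2C^p$, and the next one by strictly less. Hence $D_{zz}F>0$ at the pattern consisting of $i-1$ copies of $z$.

By continuity, $D_{xy}F(\xi)>0$ whenever $|\xi|=i-1$ and $x$, $y$ and all points of $\xi$ are close enough to $z$. Such triples $(x,y,\xi)$ have positive measure and satisfy $a(x-y)\ell_x\ell_y>0$. This proves (a).

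For empty $\eta$ both sides in (a) equal $C^p\lambda$. Part (b) follows by applying (a) to each of the two independent copies in turn, and by taking infima over $\eta$. Part (c) is Theorem 4 for $F(\xi)=\psi(\xi(A))$, and $\psi=\mathbf 1_{\{0\}}$ gives the void probability. ∎

**Remark 6.** The second condition in Definition 2 cannot be dropped. Let $A$ and $A'$ be small balls whose centers are $3R/2$ apart. As $t\to0$, equation (1) gives
$$
\operatorname{Cov}\big(X_\gamma(A),X_\gamma(A')\big)=\int_A\!\int_{A'}\operatorname{Cov}(\ell_x,\ell_y)\,dy\,dx
=\lambda^3t^2\int_A\!\int_{A'}a^{*2}(x-y)\,dy\,dx+o(t^2),
$$
which is positive for small $t>0$. So the ordering fails for $F(\xi)=\xi(A)\xi(A')$, although $D_{xy}F\ge0$. For these $t$, the process is neither negatively associated nor below the Poisson process in the directionally convex order.

## 4 Dispersion under Strong Interaction

It is known in physics that a bounded repulsive potential can form clusters at high density if its Fourier transform takes negative values; see Likos et al. (2001). We use this idea to reverse the comparison. The threshold is again expressed through $b$, so Corollary 5 needs a restriction on this quantity.

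**Theorem 7.** *There is $b_1<\infty$, depending only on $d$, $p$ and $C/R$, such that $0<\gamma<1$ and $b\ge b_1$ imply*
$$
m_q(\gamma)>m_q(1)\qquad\text{for all }1\le q\le p.
$$

*Proof.* Write $X=X_\gamma$ and $X'=X'_\gamma$. We show that points of $X$ have, on average, fewer neighbors in $X$ than points of $X'$ do. This prevents a good matching.

*Step 1: few close pairs.* The mean $\chi(\omega)$ of $\cos(\omega x_1)$ over the unit ball is a positive multiple of $\omega^{-d/2}J_{d/2}(\omega)$. It is negative between the first two positive zeros of this Bessel function, which are at least $\pi$ apart. Hence there is $\tau=\tau(d)\in(0,1/8]$ such that $\chi\le-8\tau$ on a closed interval of length $\pi/2$. Since $R\le1/4$, that interval contains $2\pi jR$ for some integer $j\ge1$.

Let $Q$ be the Poisson law with intensity function $\lambda\nu$, where $\nu(x)=1+\cos(2\pi jx_1)$. Let $P$ and $\Pi$ be the laws of $X$ and $X_1$. Writing KL for the Kullback–Leibler divergence, we have
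$$
2\,\mathbb E_Qs=\lambda^2v\big(1+\tfrac12\chi(2\pi jR)\big)\le\lambda^2v(1-4\tau),\qquad
\mathrm{KL}(Q\,|\,\Pi)=\lambda\int\nu\log\nu\le\frac\lambda2.
$$
Now $\log(dP/d\Pi)=|\xi|\log(\beta/\lambda)+s(\xi)\log\gamma+\text{const}$, and $|\xi|$ has mean $\lambda$ under both $P$ and $Q$. Therefore
$$
0\le \mathrm{KL}(Q\,|\,P)+\mathrm{KL}(P\,|\,\Pi)=\mathrm{KL}(Q\,|\,\Pi)+\log(1/\gamma)\,(\mathbb E_Qs-\mathbb E_Ps).
$$
Using $\log(1/\gamma)\ge t$, we obtain for $b\ge1/\tau$
$$
\mathbb E\sum_{y\in X}n_y(X)=2\,\mathbb E_Ps+\lambda\le\lambda^2v\Big(1-4\tau+\frac2b\Big)\le\lambda^2v(1-2\tau). \tag{12}
$$
Lemma 10(a) with $\mu=X$, followed by Jensen's inequality for $\int n_z\,dz=v|X|$, gives
$$
\mathbb E\int n_z(X)^2\,dz\le\kappa\lambda^2v^2,\qquad \mathbb E|X|^2\le\kappa\lambda^2. \tag{13}
$$

*Step 2: many badly matched points.* Define $\varepsilon_0\in(0,1)$ by $(1-\varepsilon_0)^d=1-\tau$. In an optimal matching of $X$ and $X'$, call a point of $X'$ *bad* if it has no partner within $\varrho$-distance $\varepsilon_0R$. Let $Y$ be the number of bad points.

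If $y'$ is not bad, the ball of radius $(1-\varepsilon_0)R$ around $y'$ lies in the ball of radius $R$ around its partner. Thus
$$
\sum_{y'\in X'}\#\{x\in X:\|x-y'\|\le(1-\varepsilon_0)R\}\le\sum_{y\in X}n_y(X)+\sum_{y'\text{ bad}}n_{y'}(X).
$$
By independence the left side has mean $\lambda^2v(1-\tau)$. With (12), the Cauchy–Schwarz inequality and (13), we get
$$
\tau\lambda^2v\le(\mathbb EY)^{1/2}\Big(\mathbb E\sum_{y'\in X'}n_{y'}(X)^2\Big)^{1/2}\le(\mathbb EY)^{1/2}(\kappa\lambda^3v^2)^{1/2}.
$$
So $Z=Y/\lambda$ satisfies $\mathbb EZ\ge\tau^2/\kappa$. Also $\mathbb EZ^2\le\kappa$ by (13). Hölder's inequality yields
$$
\mathbb EZ^{1/p}\ge\frac{(\mathbb EZ)^{2-1/p}}{(\mathbb EZ^2)^{1-1/p}}\ge\frac{\tau^4}{\kappa^3}.
$$
Every bad point costs at least $\min\{C,\varepsilon_0R\}^p$. Hence
$$
m_1(\gamma)\ge\varepsilon_0\tau^4\kappa^{-3}\,\lambda^{1/p}\min\{C,R\}. \tag{14}
$$

*Step 3: the Poisson cost.* Divide $\mathbb T$ into $l^d$ equal cubes, and match as many points as possible within each cube. For two independent Poisson processes this gives
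$$
m_p(1)\le\lambda\Big[(\sqrt d/l)^p+C^p\sqrt{2l^d/\lambda}\Big].
$$
Put $\Lambda=\lambda R^d$, which is at least $b$ divided by the volume of the unit ball. For $\Lambda\ge1$ and $l=\lceil\Lambda^{1/(2d)}/R\rceil$ we obtain
$$
m_p(1)\le\lambda\Big[(\sqrt d\,R)^p\Lambda^{-p/(2d)}+2^{(d+1)/2}C^p\Lambda^{-1/4}\Big].
$$
By (14), it follows that $m_1(\gamma)>m_p(1)^{1/p}$ once $b$ exceeds a constant depending only on $d$, $p$ and $C/R$. Since $m_q^{1/q}$ is nondecreasing in $q$, the theorem follows. ∎

## 5 Applications to the L-Test

Consider two independent groups of $n$ i.i.d. patterns each. Let $U_1,U_2$ be the within-group averages of $d_{\rm TT}^q$ over pairs, and let $\hat\sigma^2$ be the pooled empirical variance of these values. Set
$$
L_q=\frac{n\,(U_1-U_2)^2}{2\hat\sigma^2}.
$$
Then $L_1$ is the balanced two-group statistic of MSM22.

The *$L_q$-test* is the permutation test with a fixed number $M$ of random permutations and a level $\alpha\in[1/(M+1),1)$. It is *consistent* if its rejection probability tends to $1$ as $n\to\infty$.

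**Theorem 8.** *Let $0<q<p$ and $\lambda\ge5$. There is $\gamma_0<1$, depending on $d$, $\lambda$, $R$ and $q/p$, such that for every $\gamma\in(\gamma_0,1)$ the difference $m_q(\gamma)-m_q(1)$ is positive for all sufficiently small $C$ and negative for all sufficiently large $C$. In particular it vanishes at some penalty $C^*$.*

**Corollary 9.**

*(a) For distinct $\gamma,\gamma'\in\Gamma$, the $L_p$-test is consistent for $X_\gamma$ versus $X_{\gamma'}$ at every penalty.*

*(b) If $p>1$, $\lambda\ge5$ and $\gamma<1$ is close enough to $1$, there is a penalty at which the $L_1$-test is not consistent for $X_\gamma$ versus $X_1$.*

*(c) If $\lambda v>b_1$, there is $\gamma\in(0,1)$ for which the $L_p$-test is not consistent for $X_\gamma$ versus $X_1$.*

*Proof of Theorem 8.* Put $r=q/p\in(0,1)$, $N_\gamma=|X_\gamma|$ and $N'_\gamma=|X'_\gamma|$. Independent copies almost surely have no common point. By dominated convergence, $m_q(\gamma)$ is continuous in $C$, and
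$$
\lim_{C\to0}C^{-q}m_q(\gamma)=\mathbb E(N_\gamma+N'_\gamma)^r,\qquad
\lim_{C\to\infty}C^{-q}m_q(\gamma)=\mathbb E|N_\gamma-N'_\gamma|^r. \tag{15}
$$
For each $j\ge0$, the function $-(|\xi|+j)^r$ is tree-convex with strictly positive second differences. Applying Theorem 4 to each copy shows that the first limit is strictly decreasing in $\gamma\in\Gamma$.

Denote the second limit by $\psi(t)$. It remains to show that $\psi'(t)<0$ for small $t>0$.

Let $\phi(j)=|j|^r$. By symmetry, $\psi'(t)$ is twice the derivative obtained by varying only the law of the first copy. Apply (11) to $F(\xi)=\mathbb E\,\phi(|\xi|-N'_\gamma)$, whose second differences are bounded by $2$. Since $\beta\to\lambda$ and $\int K\to0$ as $t\to0$, we get
$$
\lim_{t\downarrow0}\psi'(t)=-\lambda^2v\;\mathbb E\,\Delta^2\phi(N_1-N_1').
$$
We use the representation $\phi(j)=c_r\int_0^\infty(1-\cos ju)u^{-1-r}du$, where $c_r>0$. The characteristic function of $N_1-N_1'$ is $e^{-2\lambda(1-\cos u)}$, so
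$$
\mathbb E\,\Delta^2\phi(N_1-N_1')=2c_r\int_0^\infty f(u)\,u^{-1-r}\,du,\qquad f(u)=\cos u\,(1-\cos u)\,e^{-2\lambda(1-\cos u)}.
$$
Within $[0,2\pi]$, the function $f$ is negative only on $(\pi/2,3\pi/2)$, where $f\ge-2e^{-2\lambda}$. On $[\pi/4,\pi/3]$ we have $f\ge e^{-\lambda}/5$. As $e^\lambda>120$,
$$
\int_0^{3\pi/2}f(u)\,du\ge\frac\pi{60}e^{-\lambda}-2\pi e^{-2\lambda}>0.
$$
The primitive $\Phi(u)=\int_0^uf$ is therefore positive on $(0,2\pi]$, and on $(0,\infty)$ by periodicity of $f$. Integration by parts gives
$$
\int_0^\infty f(u)u^{-1-r}du=(1+r)\int_0^\infty\Phi(u)u^{-2-r}du>0.
$$
Thus $\psi(t)<\psi(0)$ for small $t>0$. Both signs now follow from (15), and $C^*$ exists by continuity. ∎

*Proof of Corollary 9.* Under a Strauss law, or a mixture of two, the distance between independent patterns has all moments. It equals each of $0$ and $C$ with positive probability, so $d_{\rm TT}^q$ has positive variance.

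Given a random permutation, each permuted group consists of independent patterns. The proportion coming from either law tends to $1/2$ in probability, and averages over pairs have conditional variance $O(1/n)$. Hence the two permuted means have the same limit, and the permuted $\hat\sigma^2$ has a positive limit. The permuted values of $L_q/n$ therefore tend to $0$ in probability.

If the two values of $m_q$ differ, the observed $L_q/n$ has a positive limit and the test is consistent. Part (a) thus follows from Corollary 5(b).

Suppose instead that $\gamma>0$ and $m_q(\gamma)=m_q(1)$. We use Theorem 2.1 of Chung and Romano (2013). For equal group sizes it applies when a parameter has the same value under both laws, and its estimator is asymptotically linear with finite positive variance under both laws and their equal mixture. It states that the permutation distribution of $\sqrt n$ times the difference of the estimates converges in probability to a centered nondegenerate normal law.

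Our estimator is a $U$-statistic, so it is asymptotically linear by Hoeffding (1948). Its asymptotic variance is positive under all three laws, because $\mathbb E\,d_{\rm TT}(\xi,X)^q\to\infty$ as $|\xi|\to\infty$ and the number of points is unbounded.

The observed and the $M$ permuted statistics therefore converge jointly to independent positive multiples of $\chi_1^2$ variables. With positive limiting probability the observed value is the smallest, so the test is not consistent.

Part (b) now follows from Theorem 8. In (c), the difference $m_p(\gamma)-m_p(1)$ is positive for small $\gamma>0$ by Theorem 7, and negative for $\gamma$ just below $1$ by Corollary 5. By continuity it vanishes in between. ∎

## 6 Conclusions and Discussion

For Strauss processes on the torus, repulsion reduces TT-dispersion when $b\le1/(2\kappa+4)$ and dispersion is measured by the $p$-th power of the metric. Neither the restriction on $b$ can be removed, nor the power lowered. For detecting weak interaction this favors running the $L$-test on $d_{\rm TT}^p$. The change needs no additional matchings and gives consistency on $\Gamma$ whatever the penalty.

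We do not claim that the constant $1/(2\kappa+4)$ is optimal. For the values $\lambda=35$ and $R=0.1$ used in MSM22, Corollary 5 covers $\gamma\ge0.94$. It does not reach their simulated alternatives $\gamma\le0.8$, for which the ordering remains unproved.

We have used periodic interaction so that all processes have the same constant intensity. Observation in a subwindow $A$ is covered by Theorem 4, since $\xi\mapsto F(\xi\cap A)$ is tree-convex whenever $F$ is. Free boundary conditions change the intensity function and are not covered. It would also be interesting to know whether the reversal can occur for hard core processes, to which Theorem 7 does not apply.

## References

Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72.

Błaszczyszyn, B. and Yogeshwaran, D. (2014). On comparison of clustering properties of point processes. *Adv. Appl. Probab.* 46.

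Błaszczyszyn, B. and Yogeshwaran, D. (2015). Clustering comparison of point processes, with applications to random geometric models. In *Lecture Notes in Math.* 2120. arXiv:1212.5285.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

Hirai, H. and Murota, K. (2004). M-convex functions and tree metrics. *Japan J. Indust. Appl. Math.* 21.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Kondratiev, Y. and Lytvynov, E. (2005). Glauber dynamics of continuous particle systems. *Ann. Inst. H. Poincaré Probab. Statist.* 41.

Lachièze-Rey, R. and Yogeshwaran, D. (2024). Hyperuniformity and optimal transport of point processes. Preprint.

Last, G. and Szekli, R. (2019). On negative association of some finite point processes on general state spaces. *J. Appl. Probab.* 56.

Lehmann, B., Lehmann, D. and Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games Econom. Behav.* 55.

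Likos, C. N., Lang, A., Watzlawek, M. and Löwen, H. (2001). Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Phys. Rev. E* 63.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Müller, A. and Stoyan, D. (2002). *Comparison Methods for Stochastic Models and Risks.* Wiley.

Müller, R., Schuhmacher, D. and Mateu, J. (2020). Metrics and barycenters for point pattern data. *Stat. Comput.* 30.

Müller, R., Schuhmacher, D. and Mateu, J. (2022). ANOVA for data in metric spaces, with applications to spatial point patterns. arXiv:2201.08664.

Schuhmacher, D. and Stucki, K. (2014). Gibbs point process approximation: total variation bounds using Stein's method. *Ann. Probab.* 42.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9.

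Stucki, K. and Schuhmacher, D. (2014). Bounds for the probability generating functional of a Gibbs point process. *Adv. Appl. Probab.* 46.

Wu, L. (2004). Estimate of spectral gap for continuous gas. *Ann. Inst. H. Poincaré Probab. Statist.* 40.

## A Auxiliary Results for Theorems 4 and 7

The first lemma compares indirect and direct interactions. Part (a) uses Turán's theorem in the weighted form of Motzkin and Straus (1965), and is of the same kind as the 123 theorem of Alon and Yuster (1995).

**Lemma 10.** *Let $\mu$ be a finite measure on $\mathbb T$.*

*(a) We have*
$$
\int(a*\mu)(z)^2\,dz\le\kappa v\iint a(x-y)\,\mu(dx)\,\mu(dy).
$$

*(b) Let $H\ge0$ be measurable and symmetric, with $H(x,y)\ge\min\{H(x,z),H(z,y)\}$ for all $x,y,z$. Then for $j\ge2$,*
$$
\iint a^{*j}(x-y)H(x,y)\,\mu(dx)\,\mu(dy)\le\kappa v^{j-1}\iint a(x-y)H(x,y)\,\mu(dx)\,\mu(dy).
$$

*Proof.* (a) Let $B$ be the closed ball of radius $R$ around $z$, and suppose $\mu(B)>0$. Sample $k$ independent points from the normalized restriction of $\mu$ to $B$. Join two of them if their distance is at most $R$.

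This graph has no independent set of size $\kappa+1$. By Turán's theorem it has at least $k^2/(2\kappa)-k/2$ edges. Taking expectations and letting $k\to\infty$ gives
$$
\mu(B)^2\le\kappa\iint a(x-y)\,a(x-z)\,a(y-z)\,\mu(dx)\,\mu(dy).
$$
Integrate over $z$ and use $a^{*2}\le v$.

(b) Convolution with $a$ has norm at most $v$ on $L^2(\mathbb T)$. For $H\equiv1$ the left side is thus at most $v^{j-2}\|a*\mu\|_2^2$, and (a) applies.

For general $H$ and $r\ge0$, the relation $H(x,y)>r$ is symmetric and transitive. Its classes are measurable and disjoint, and at most countably many of them, say $S_1,S_2,\dots$, have positive $\mu$-measure. By Fubini's theorem,
$$
\mathbf 1\{H(x,y)>r\}=\sum_i\mathbf 1_{S_i}(x)\mathbf 1_{S_i}(y)\qquad\text{for $\mu\otimes\mu$-almost all }(x,y).
$$
Apply the case $H\equiv1$ to the restriction of $\mu$ to each $S_i$, sum over $i$, and integrate over $r$. ∎

The second lemma bounds differences of the resolvent. First-order estimates of this type are familiar from spectral gap arguments and Stein's method; see Wu (2004), Kondratiev and Lytvynov (2005) and Schuhmacher and Stucki (2014). We need their spatial dependence, and a second-order version.

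Let $0<\gamma<1$ and $\delta=\beta tv<1$. Here we allow a conditional intensity $\ell_x=\zeta(x)\gamma^{n_x}$ with any measurable activity $0\le\zeta\le\beta$. Equations (1) and (6) remain valid for the corresponding Gibbs process. The generator (5) has bounded total birth rate, so it defines a nonexplosive jump process with semigroup $(P_r)$. For bounded $W$ and $\varepsilon>0$, the function $g=\int_0^\infty e^{-\varepsilon r}P_rW\,dr$ is bounded and solves $(\varepsilon-\mathcal A)g=W$.

**Lemma 11.** *Let $W$ be bounded, and suppose $|D_yW|\le w(y)$ at all patterns, for a bounded measurable function $w$.*

*(a) We have $|D_yg|\le Gw(y)$. For every $F$,*
$$
\operatorname{Cov}(F,W)=\int\mathbb E[\ell_y\,D_yF\,D_yg]\,dy+O(\varepsilon)\qquad(\varepsilon\to0),
$$
*and hence*
$$
|\operatorname{Cov}(F,W)|\le\int\mathbb E\big[\ell_y|D_yF|\big]\,Gw(y)\,dy.
$$

*(b) If $w$ is constant and $|D_{xy}W|\le w_2\,a^{*2}(x-y)$ for a constant $w_2$, then*
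$$
|D_{xy}g|\le\frac12\Big(w_2+\frac{\beta t^2w}{1-\delta}\Big)Ga^{*2}(x-y).
$$

*Proof.* By Dynkin's formula, every generator of the above form satisfies the maximum principle
$$
\rho\,\sup|u|\le\sup|(\rho-\mathcal A)u|\qquad\text{for bounded $u$ and $\rho>0$.} \tag{16}
$$
Put $\varphi=1-ta$. Let $\mathcal A^y$ and $\mathcal A^{xy}$ be the generators with activities $\zeta\varphi(\cdot-y)$ and $\zeta\varphi(\cdot-x)\varphi(\cdot-y)$. Since $\ell_z(\xi+y)=\varphi(z-y)\ell_z(\xi)$, subtracting (5) at $\xi$ from (5) at $\xi+y$ gives
$$
D_y\mathcal Ag=\mathcal A^yD_yg-D_yg-t\int a(y-z)\,\ell_z\,D_zg\,dz. \tag{17}
$$

(a) By (17),
$$
(1+\varepsilon-\mathcal A^y)D_yg=D_yW-t\int a(y-z)\,\ell_z\,D_zg\,dz. \tag{18}
$$
Suppose $|D_yg|\le k(y)$ for all $y$ and all patterns. By (16), the same bound then holds with $w+\beta t\,a*k$ in place of $k$. Start from the constant $k=2\sup|g|$ and iterate. Since $\delta<1$, this gives $|D_yg|\le Gw(y)$.

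By (6),
$$
\operatorname{Cov}(F,W)=\varepsilon\operatorname{Cov}(F,g)+\int\mathbb E[\ell_y\,D_yF\,D_yg]\,dy.
$$
The first term is $O(\varepsilon)$, because $|g(\xi)-g(\emptyset)|\le|\xi|\sup w/(1-\delta)$ uniformly in $\varepsilon$.

(b) Apply $D_x$ to (18), using (17) for $\mathcal A^y$. This yields
$$
\begin{aligned}
(2+\varepsilon-\mathcal A^{xy})D_{xy}g={}&D_{xy}W+t^2\int a(x-z)a(y-z)\,\ell_z\,D_zg\,dz\\
&-t\int\ell_z\big[a(x-z)\varphi(y-z)D_{zy}g+a(y-z)\varphi(x-z)D_{xz}g\big]\,dz.
\end{aligned}
$$
By (a) we have $|D_zg|\le w/(1-\delta)$. Suppose $|D_{xy}g|\le k(x-y)$ for all $x,y$ and all patterns. By (16), the same bound then holds with
$$
\frac12\Big(w_2+\frac{\beta t^2w}{1-\delta}\Big)a^{*2}+\beta t\,a*k
$$
in place of $k$. Iterating from $k=4\sup|g|$ completes the proof. ∎
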